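# A recursive midpoint Newton method that beats the linear global bound at every condition number, with two-sided complexity estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F:\mathbb R^n\to\mathbb R^n$ have an $M$-Lipschitz Jacobian whose singular values lie in $[\mu,L]$ everywhere, with $\mu>0$. Put $\kappa=L/\mu$ and $\Lambda=M\|F(x^{(0)})\|/\mu^2$, and assume $\Lambda\ge1$. The classical bound for the global phase of the damped Newton method is linear in $\Lambda$. We show that this order is not optimal for any fixed $\kappa$: a recursive midpoint rule needs at most $6\Lambda^{1-1/(222\kappa^2)}$ Newton steps. A second method halves the residual with $O(\Lambda^{12(\kappa^2-1)})$ evaluations. We also prove lower bounds for all randomized methods in sufficiently high dimension. Together, these results show that the optimal dimension-free exponent lies strictly between 0 and 1 for every $\kappa>1$, is of exact order $\kappa-1$ as $\kappa\to1$, and equals $1-\kappa^{-\Theta(1)}$ as $\kappa\to\infty$. The lower bounds concern general equations, not gradient equations.

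**Keywords:** nonlinear equations, Newton method, midpoint rule, global convergence, condition number, oracle complexity.

**2020 Mathematics Subject Classification:** 49M15, 65H10, 65Y20.

## 1. Introduction

Our subject is the cost of solving

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

from a starting point $x^{(0)}$ that may be far from the solution.

Quadrature rules give well-known modifications of the Newton method [4]. Śmietański [15] applied the midpoint and trapezoidal rules to the generalized Newton method of Qi and Sun [11], for equations arising in $\mathrm{LC}^1$ optimization. His analysis is local, but his experiments also use remote starting points. When the midpoint variant converges there, it takes about half as many iterations as the classical method, at twice the cost per iteration. This raises a question. Can a midpoint rule reduce the *global* cost of the Newton method by more than a constant factor, and how much can any method save?

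We study this under the assumptions

$$\mu\|\xi\|\le\|F'(x)\xi\|\le L\|\xi\|,\qquad \|F'(x)-F'(x')\|\le M\|x-x'\| \tag{2}$$

for all $x,x',\xi\in\mathbb R^n$, where $\mu>0$. There are two scale-free parameters,

$$\kappa=L/\mu,\qquad \Lambda=M\|F(x^{(0)})\|/\mu^2 .$$

The damped Newton method reaches its quadratic phase in at most $2\Lambda$ steps (Polyak and Tremba [10, Theorem 3]). Nesterov's modified Gauss–Newton method [8] has a bound of the same order. Yudin and Gasnikov [17] recently proved that this order is optimal for methods of Gauss–Newton type on uniformly nondegenerate systems, and they discuss a related bound of Shi and Wang. These estimates are expressed without $\kappa$.

We show that $\kappa$ changes the exponent of $\Lambda$. Let $Q(\kappa,\Lambda)$ be the number of evaluations of $(F,F')$ needed to halve the residual, in the worst case over all dimensions. We prove that, for an absolute constant $c>0$ and all $\kappa>1$, $\Lambda\ge1$,

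$$c\,\kappa^{-3}\Lambda^{\alpha_-(\kappa)}-1\ \le\ Q(\kappa,\Lambda)\ \le\ 48\,\Lambda^{\alpha_+(\kappa)}, \tag{3}$$

where

$$\alpha_+(\kappa)=\min\Big\{12(\kappa^2-1),\ 1-\frac1{222\kappa^2}\Big\},\qquad 
\alpha_-(\kappa)=\max\big\{c\min(\kappa-1,1),\ 1-10\kappa^{-c}\big\}.$$

Thus the linear bound can be improved by a power of $\Lambda$ at every condition number. However, some power of $\Lambda$ is unavoidable even for nearly orthogonal Jacobians.

The main method is simple. The midpoint Newton method takes a half step and regards the result as the midpoint of the way to the solution. We compute this half step recursively, double it, and test the outcome. Every failed test shows that the Newton path bends, and a Lipschitz path cannot bend everywhere at every scale.

Several ingredients have earlier sources. Doubling a step is the secant predictor of continuation methods [1]. The fact that Lipschitz curves are almost affine at most scales belongs to quantitative differentiation [2]. Lemma 3.5 is an estimate of the type introduced by John [6]. Ives and Preiss [5] used rotations at separated scales to make a bi-Lipschitz map imitate a shift. Hiding a chain of coordinates by a rotation is the technique of [7, 16, 3]. Our contributions are the recursive methods with their analysis, and a binary tree of planar maps whose distortion does not grow with its depth.

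Section 2 fixes the model. Section 3 presents the methods, the first of which also applies to nonsmooth equations. Section 4 proves the lower bounds, and Section 5 draws conclusions.

## 2. Preliminaries

All vector norms are Euclidean. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

Put $r=\|F(x^{(0)})\|$ and replace $F$ by $x\mapsto F(x^{(0)}+rx/\mu)/r$. This reduces (2) to the following class.

**Definition 2.1.** The class $\mathcal F(\kappa,\Lambda)$ consists of all $C^1$ maps $F:\mathbb R^n\to\mathbb R^n$, $n\ge1$, such that $\|F(0)\|\le1$, the singular values of $F'$ lie in $[1,\kappa]$, and $F'$ is $\Lambda$-Lipschitz.

A *query* at $x$ returns $F(x)$ and $F'(x)$. We define $Q(\kappa,\Lambda)$ as the least $T$ such that some randomized method with at most $T$ queries finds, for every $F\in\mathcal F(\kappa,\Lambda)$, a point with $\|F(x)\|\le1/2$ with probability at least $1/2$.

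Our upper bounds use deterministic methods. Our lower bounds use $C^\infty$ maps, and remain valid if a query returns all derivatives.

**Proposition 2.2** (Hadamard's theorem, [9, 5.3.10])**.** *If $F:\mathbb R^n\to\mathbb R^n$ is $C^1$ and $\|F'(x)^{-1}\|\le A$ for all $x$, then $F$ is a diffeomorphism of $\mathbb R^n$. In particular, $F^{-1}$ is $A$-Lipschitz.*

Hence every $F\in\mathcal F(\kappa,\Lambda)$ is a bijection satisfying

$$\|x-x'\|\le\|F(x)-F(x')\|\le\kappa\|x-x'\|. \tag{4}$$

By Taylor's formula, the Newton step $x^+=x-F'(x)^{-1}(F(x)-v)$ for the equation $F=v$ satisfies

$$\|F(x^+)-v\|\le\frac\Lambda2\|F(x)-v\|^2. \tag{5}$$

**Definition 2.3.** A *local solver with tolerance* $\delta>0$ is a map $S$ such that $\|F(x)-v\|\le2\delta$ implies $\|F(S(x,v))-v\|\le\delta$.

By (5), one Newton step is a local solver with tolerance $1/(2\Lambda)$.

## 3. Recursive midpoint Newton methods

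The following procedure moves an approximate solution of $F=u$ to an approximate solution of $F=v$. It does not use the value of $\kappa$.

**Algorithm 3.1.** $\mathrm{Mid}_k(x,u,v)$, for $\|F(x)-u\|\le\delta$ and $\|v-u\|\le2^k\delta$.

1. If $k\le0$, return $S(x,v)$.
2. Put $\bar u=(u+v)/2$, $\bar x=\mathrm{Mid}_{k-1}(x,u,\bar u)$ and $\hat x=2\bar x-x$.
3. If $\|F(\hat x)-v\|\le2^{k-2}\delta$, return $\mathrm{Mid}_{k-2}(\hat x,F(\hat x),v)$.
4. Otherwise return $\mathrm{Mid}_{k-1}(\bar x,\bar u,v)$.

**Theorem 3.2.** *Let $F$ be a bijection of $\mathbb R^n$ satisfying (4), not necessarily differentiable, and let $S$ be a local solver with tolerance $\delta$. Suppose that $\|F(x^{(0)})\|\le R\delta$ with $R\ge1$, and put $k=\lceil\log_2R\rceil$. Then $\mathrm{Mid}_k(x^{(0)},F(x^{(0)}),0)$ returns a point with $\|F(x)\|\le\delta$. It uses at most*

$$3R^{1-\gamma},\qquad \gamma=\frac1{222\kappa^2},$$

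*calls of $S$, and at most as many further evaluations of $F$.*

*Proof.* By induction, every recursive call meets its input conditions and returns a point with $\|F(x)-v\|\le\delta$. Let $N$ be the number of uses of $S$ in a call of level $k$. Clearly $N\le2^k$ for $k\ge0$. The recursion is a binary tree with $N$ leaves, so it makes $N-1$ tests. Together with $F(x^{(0)})$, this gives $N$ evaluations of $F$.

Let $G=F^{-1}$. To a call of level $k$ we assign $r=2^k\delta$ and the energy

$$e=\|G(v)-G(u)\|^2/r^2\in[0,1].$$

Put $k_0=\lceil\log_2(24\kappa)\rceil$ and $\lambda=2\big(1-\frac1{320\kappa^2}\big)$. We claim that

$$N\le2^{k_0-2}\lambda^{k-k_0}(5-e)\qquad\text{for }k\ge k_0-2. \tag{6}$$

For $k=k_0-2$ and $k=k_0-1$, the right-hand side is at least $2^k$. Let $k\ge k_0$ and proceed by induction.

If the test in step 3 succeeds, the two subcalls have levels $k-1$ and $k-2$. Then (6) follows from $5(\lambda^{-1}+\lambda^{-2})\le4\le5-e$, which holds since $\lambda>1.99$.

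If the test fails, then $\|\hat x-G(v)\|>r/(4\kappa)$ by (4). Also

$$\|\hat x-(2G(\bar u)-G(u))\|\le3\delta\le r/(8\kappa).$$

Thus $d_1=G(\bar u)-G(u)$ and $d_2=G(v)-G(\bar u)$ satisfy $\|d_1-d_2\|\ge r/(8\kappa)$. By the parallelogram law, the energies of the two subcalls satisfy

$$e_1+e_2=\frac{2\|d_1+d_2\|^2+2\|d_1-d_2\|^2}{r^2}\ge2e+\frac1{32\kappa^2}.$$

Therefore $(5-e_1)+(5-e_2)\le\lambda(5-e)$, and (6) follows again.

Finally, $\lambda\le2^{1-\gamma}$ because $320\ln2<222$. Using (6) for $k\ge k_0$, and $N\le2^k$ for smaller $k\ge0$, we obtain

$$N\le\tfrac54\,2^{\gamma k_0}\,2^{(1-\gamma)k}.$$

Since $2^{\gamma k_0}\le(48\kappa)^\gamma<1.02$ and $2^k\le2R$, the theorem follows. □

**Corollary 3.3.** *Let $F\in\mathcal F(\kappa,\Lambda)$, $\Lambda\ge1$ and $0<\varepsilon\le1/2$. A point with $\|F(x)\|\le\varepsilon$ can be found with at most*

$$6\Lambda^{1-1/(222\kappa^2)}+\lceil\log_2\log_2(1/\varepsilon)\rceil$$

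*Newton steps and at most $6\Lambda^{1-1/(222\kappa^2)}$ further evaluations of $F$.*

*Proof.* Apply Theorem 3.2 with $\delta=1/(2\Lambda)$ and $R=2\Lambda$. At the resulting point $\Lambda\|F\|/2\le1/4$. By (5), each further Newton step reduces this quantity to at most its square. □

**Remark 3.4.** Theorem 3.2 also covers nonsmooth equations arising from variational inequalities. Let $\Pi$ be the projection onto a closed convex set, and suppose that $F(x)=h(\Pi x)+x-\Pi x$ is a bijection satisfying (4), where $h'$ is $\Lambda$-Lipschitz. Assume that each map

$$F_x(z)=h(\Pi x)+h'(\Pi x)(\Pi z-\Pi x)+z-\Pi z$$

has a 1-Lipschitz inverse on $\mathbb R^n$. Since $F_x(x)=F(x)$ and $\|F(z)-F_x(z)\|\le\frac\Lambda2\|z-x\|^2$, the generalized Newton step $x^+=F_x^{-1}(v)$ of Robinson [13] and Ralph [12] satisfies (5). Thus Corollary 3.3 holds for this step too.

When $\kappa$ is close to 1, a step can be doubled many times before it needs correction.

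**Lemma 3.5.** *Let $F$ be a bijection satisfying (4), and put $\beta=\kappa^2-1$. For all $x,d$ and all integers $m\ge1$,*

$$\big\|F(x+2^md)-F(x)-2^m\big(F(x+d)-F(x)\big)\big\|\le m\beta\,2^m\|d\|.$$

*Proof.* We first show that

$$\|F(x+d)-2F(x)+F(x-d)\|\le2\beta\|d\|. \tag{7}$$

After translations we may assume $x=0$ and $F(0)=0$. By (4),

$$2\langle F(a),F(b)\rangle\le2\langle a,b\rangle+\beta(\|a\|^2+\|b\|^2).$$

Suppose that $e=F(d)+F(-d)\ne0$. By surjectivity there is $b$ with $F(b)=\|d\|\,e/\|e\|$, and then $\|b\|\le\|d\|$. Adding the inequalities for $a=d$ and $a=-d$ gives $2\|e\|\|d\|\le4\beta\|d\|^2$, which is (7).

By (7), consecutive terms of the sequence $2^{-j}(F(x+2^jd)-F(x))$ differ by at most $\beta\|d\|$. Summing over $0\le j<m$ proves the lemma. □

**Theorem 3.6.** *For all $\kappa>1$ and $\Lambda\ge1$ we have $Q(\kappa,\Lambda)\le48\Lambda^{\alpha_+(\kappa)}$.*

*Proof.* Corollary 3.3 gives $Q\le12\Lambda^{1-\gamma}$. It remains to prove $Q\le48\Lambda^{12\beta}$, and we may assume $\beta\le1/6$. Put $m=\lfloor1/(6\beta)\rfloor\ge1/(12\beta)$.

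Let $\mathrm{Ext}_0(x,v)$ be one Newton step for $F=v$. For $k\ge1$, let $\mathrm{Ext}_k(x,v)$ perform the following update twice and return $x$:

$$x'=\mathrm{Ext}_{k-1}\big(x,\ F(x)+2^{-m}(v-F(x))\big),\qquad x\leftarrow x+2^m(x'-x).$$

We claim that if $r=\|F(x)-v\|\le2^{mk}/(8\Lambda)$, then the output has residual at most $r/16$. For $k=0$ this follows from (5). For $k\ge1$, the induction hypothesis gives

$$\|2^m(F(x')-F(x))-(v-F(x))\|\le r/16,$$

and hence $2^m\|x'-x\|\le17r/16$. By Lemma 3.5, one update leaves a residual of at most $r/16+17r/96<r/4$. Two updates prove the claim.

The query counts satisfy $N_0=1$ and $N_k=2N_{k-1}+2$, so $N_k<3\cdot2^k$. For $k=\lceil m^{-1}\log_2(8\Lambda)\rceil$, the call $\mathrm{Ext}_k(0,0)$ solves the problem with at most $6(8\Lambda)^{1/m}\le48\Lambda^{12\beta}$ queries. □

## 4. Lower bounds

We construct a map in $2^J$ variables that reveals only one new variable per query. Its first component cannot exceed $K^J$ in absolute value until the last variable is found. This gives the exponent $1/\log_2K$. The main difficulty is to keep the condition number independent of $J$.

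The building block is a planar map that passes its first input to its first output for small arguments, and passes its second input for large ones. It may amplify only perturbations of inputs that are large. The result then counts as small at the next level, so it is never amplified again.

**Definition 4.1.** Let $K\ge2$, $\Gamma>1$ and $H\ge1$. A $C^\infty$ map $g=(p,y):\mathbb R^2\to\mathbb R^2$ is a *$(K,\Gamma,H)$-switch* if the following conditions hold.

**(S1)** For some $w\in(0,1]$, $g(z)=z$ on $[-1,1]\times[-w,w]$.

**(S2)** Put $\omega_i=1$ if $|z_i|\le1$, and $\omega_i=\Gamma^2$ otherwise. For all $z$ and $\xi$, the vector $\eta=g'(z)\xi$ satisfies

$$\eta_1^2+\Gamma^{-2}\eta_2^2\le\omega_1\xi_1^2+\omega_2\xi_2^2,\qquad 
\xi_1^2/\omega_1+\xi_2^2/\omega_2\le\eta_1^2+\Gamma^2\eta_2^2 .$$

**(S3)** If $|p(z)|>K$, then $|z_2|>1$ and $g'(z)\xi=(\xi_2,\nu\xi_1)$, where $\nu=\nu(z)$ and $\Gamma^{-1}\le|\nu|\le\Gamma$.

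**(S4)** $\|g''\|\le H$, and $g(z)-g'(z)z$ is bounded.

### 4.1. From a switch to a hard equation

Given a switch, define maps $\Phi_j$ of $\mathbb R^{2^j}$ as follows. Let $\Phi_0$ be the identity. For $j\ge1$, split $x=(x',x'')$ into halves, and write $\Phi_{j-1}(x')=(p',y')$ and $\Phi_{j-1}(x'')=(p'',y'')$, where $p',p''$ are the first components. Then set

$$\Phi_j(x)=(p,y',y,y''),\qquad (p,y)=K^{j-1}g\big(K^{1-j}(p',p'')\big). \tag{8}$$

Fix $J$, and put $N=2^J$, $\Phi=\Phi_J$ and $\Psi=\Phi-\mathrm{id}$. Let $P_i$ be the orthogonal projection onto the first $i$ coordinates.

**Lemma 4.2.**

*(a) The singular values of $\Phi'$ lie in $[\Gamma^{-2},\Gamma^2]$. Moreover, $\|\Phi''\|\le2\Gamma^6H$, and $E(x)=\Phi(x)-\Phi'(x)x$ is bounded.*

*(b) If $|x_N|\le1$, then the first component of $\Phi(x)$ has absolute value at most $K^J$.*

*(c) $\Phi$ is the identity on $[-w,w]^N$. If $1\le i\le N$ and $|x_l|\le w$ for all $l\ge i$, then $\Psi(x)=P_i\Psi(P_ix)$.*

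*Proof.* (a) Call the first component of a copy of $\Phi_j$ a *signal of level $j$*. Give it weight 1 if its absolute value is at most $K^j$, and weight $\Gamma^2$ otherwise. In (8), the incoming signals have the weights $\omega_1,\omega_2$ of (S2). If $\omega$ is the weight of the outgoing signal, then

$$\omega\eta_1^2+\Gamma^{-2}\eta_2^2\le\omega_1\xi_1^2+\omega_2\xi_2^2,\qquad 
\xi_1^2/\omega_1+\xi_2^2/\omega_2\le\eta_1^2/\omega+\Gamma^2\eta_2^2. \tag{9}$$

This is (S2) when $\omega=1$. When $\omega=\Gamma^2$ it follows from (S3), because then $\omega_2=\Gamma^2$.

Write $\Phi=T_J\circ\dots\circ T_1$, where $T_j$ applies all switches of level $j$ to disjoint pairs of coordinates. Sum (9) over the switches in any range of consecutive levels. The intermediate signals cancel, and all remaining coefficients lie in $[\Gamma^{-2},\Gamma^2]$. Thus the Jacobian of every composition $T_j\circ\dots\circ T_i$ has singular values in $[\Gamma^{-2},\Gamma^2]$.

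Since $\|T_j''\|\le HK^{1-j}$, the chain rule gives

$$\|\Phi''\|\le\sum_j\Gamma^2\cdot HK^{1-j}\cdot\Gamma^4\le2\Gamma^6H.$$

The boundedness of $E$ follows from (S4) and the identity

$$(A\circ B)(x)-(A\circ B)'(x)x=[A(b)-A'(b)b]+A'(b)[B(x)-B'(x)x],\qquad b=B(x).$$

(b) By (S3), $|p''|\le K^{j-1}$ implies $|p|\le K^j$. Now use induction.

(c) The first assertion follows from (S1). For the second we use induction on $J$, the case $J=0$ being trivial.

If $i\le N/2$, then $\Phi_{J-1}(x'')=x''$, and $|p'|\le K^{J-1}$ by (b). By (S1), the top switch acts as the identity. Hence $\Phi(x)=(\Phi_{J-1}(x'),x'')$, and we apply the induction hypothesis to $x'$.

If $i>N/2$, we apply it to $x''$. The top switch reads and changes only coordinates $1$ and $N/2+1\le i$, so the assertion follows. □

**Proposition 4.3.** *If a $(K,\Gamma,H)$-switch exists, then for all $\kappa\ge\Gamma^6$ and $\Lambda\ge1$,*

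$$Q(\kappa,\Lambda)\ge\frac{\Lambda^{1/\log_2K}}{36\,\Gamma^{12}H}-1.$$

*Proof.* Let $U$ be an $n\times N$ matrix with orthonormal columns $u_1,\dots,u_N$. For a small $\sigma>0$, independent of $n$ and $U$, put

$$\ell(x)=\sqrt{1+\sigma^2\|x\|^2},\qquad z(x)=\frac{U^Tx}{\ell(x)},\qquad F(x)=x+\ell(x)\,U\Psi(z(x))-3K^Ju_1 .$$

The factor $\ell$ prevents very long query vectors from revealing information.

*Regularity.* We have

$$F'(x)=I+U\Psi'(z)U^T+UE(z)\nabla\ell(x)^T .$$

The sum of the first two terms acts as $\Phi'(z)$ on the range of $U$, and as the identity on its orthogonal complement. Since $\|\nabla\ell\|\le\sigma$ and $E$ is bounded, the singular values of $F'$ lie in $[\Gamma^{-3},\Gamma^3]$ for small $\sigma$.

Put $M_1=2\Gamma^6H$. The map $z(\cdot)$ is 1-Lipschitz and $\|z\|\le1/\sigma$, so $\|E'(z)\|\le M_1/\sigma$. Also $\|\ell''\|\le\sigma^2$. Therefore, for small $\sigma$,

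$$\|F''\|\le2M_1+\sigma^2\sup\|E\|\le3M_1.$$

As $\|F(0)\|=3K^J$, the normalization of Section 2 puts $F$ in $\mathcal F(\Gamma^6,\,18\Gamma^{12}HK^J)$.

*The last variable is needed.* Suppose that $\|F(x)\|\le\frac32K^J$. Then $\|x\|\le\frac92\Gamma^3K^J$, so $\ell(x)<3/2$ for small $\sigma$. If also $|z_N(x)|\le1$, Lemma 4.2(b) gives

$$\langle u_1,F(x)\rangle\le\ell(x)K^J-3K^J<-\tfrac32K^J,$$

a contradiction. Thus halving the residual requires $|z_N(x)|>1$.

*The last variable stays hidden.* Define $F_i$ by replacing $\Psi(z)$ with $P_i\Psi(P_iz)$ in the definition of $F$. The map $F_i$ depends only on $u_1,\dots,u_i$. By Lemma 4.2(c), it equals $F$ near any point where $|z_l|<w$ for all $l\ge i$.

Choose $U$ uniformly at random. Consider a method with queries $x^1,\dots,x^T$ and output $x^{T+1}$, where $T\le N-2$. In an auxiliary run, answer the $k$-th query using $F_{k+1}$. Then $x^k$ depends only on the random seed and on $u_1,\dots,u_k$.

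Conditionally on these, each $u_l$ with $l>k$ is uniform on the unit sphere of a subspace of dimension $n-k$. Hence

$$\mathbb E\,z_l(x^k)^2\le\frac1{\sigma^2(n-N)}.$$

With probability at least $1-N^2/(\sigma^2w^2(n-N))$, we therefore have $|z_l(x^k)|<w$ for all $k\le T+1$ and $l>k$. On this event the auxiliary run coincides with the true run, and its output fails. For large $n$ this probability exceeds $1/2$. So, for some fixed $U$, the method succeeds with probability less than $1/2$.

We have shown that $Q(\kappa,\Lambda)\ge2^J-1$ whenever $18\Gamma^{12}HK^J\le\Lambda$. The largest such $J\ge0$ gives the stated bound. If there is no such $J$, the bound is negative. □

### 4.2. A switch with small distortion

**Lemma 4.4.** *For all sufficiently small $\varepsilon>0$ there is a switch with $K=20e^{1/\varepsilon}$, $\Gamma=1+C\varepsilon$ and $H=C$.*

*Proof.* Identify $z=(s,t)$ with $s+it$, and put $R=4e^{1/\varepsilon}$. Composing a fixed smooth step function with $\varepsilon\ln(r/4)$ gives a smooth function $\theta$ such that

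$$\theta=0\text{ on }[0,4],\qquad \theta=\pi/2\text{ on }[R,\infty),\qquad |r^k\theta^{(k)}(r)|\le C\varepsilon\quad(k=1,2,3).$$

Consider the spiral $\psi(s)=se^{-i\theta(|s|)}$, with unit tangent $\tau=\psi'/|\psi'|$. Put

$$g_1=\psi(s)+it\,\tau(s),\qquad g_2=s\,\tau(t)+i\psi(t),\qquad g=\zeta g_1+(1-\zeta)g_2 .$$

Here $\zeta:\mathbb R^2\setminus\{0\}\to[0,1]$ is a fixed smooth function, homogeneous of degree 0, equal to 1 for $|t|\le|s|/2$ and to 0 for $|s|\le|t|/2$. On $[-4,4]^2$ both $g_1$ and $g_2$ are the identity. Thus $g$ is smooth, and (S1) holds with $w=1$.

On the support of $\zeta$ we have $|z|/\sqrt5\le|s|\le|z|$. There $\psi(s)/s$, $\psi'(s)$ and $\tau(s)$ all equal $e^{-i\theta(|z|)}+O(\varepsilon)$, and $t\tau'(s)=O(\varepsilon)$. The same holds, with $s$ and $t$ exchanged, on the support of $1-\zeta$. Since $\|\nabla\zeta\|\le C/|z|$, it follows that $g'$ differs from a rotation by $O(\varepsilon)$. So its singular values lie in $[\Gamma^{-1},\Gamma]$. One more differentiation gives $\|g''\|\le C$.

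If $|t|\le1$, then $g=g_1$ near $z$. The column $\partial_tg=i\tau$ is then a unit vector. It is orthogonal to $\partial_sg=\psi'+it\tau'$, which is a real multiple of $\tau$. Likewise, if $|s|\le1$, then $\partial_sg$ is a unit vector orthogonal to $\partial_tg$. In all cases

$$\xi_1^2/\omega_1+\xi_2^2/\omega_2\le\|g'\xi\|^2\le\omega_1\xi_1^2+\omega_2\xi_2^2,$$

which implies (S2).

Finally, $|g(z)|\le\sqrt2|z|$, and $g(z)=-iz=(t,-s)$ for $|z|>3R$. This gives (S3) with $K=5R$, and also (S4). □

### 4.3. A switch with $K$ close to 2

We need an elementary test for (S2).

**Lemma 4.5.** *Let $A\ge2$, $0\le a\le1$ and $\Gamma^2\ge2A^3$. If*

$$|m_{11}|\le1-a^2/A,\qquad |m_{12}|,|m_{21}|\le Aa,\qquad |m_{22}|\le A,$$

*then for all real $\xi,\zeta$,*

$$(m_{11}\xi+m_{12}\zeta)^2+\Gamma^{-2}(m_{21}\xi+m_{22}\zeta)^2\le\xi^2+\Gamma^2\zeta^2.$$

*Proof.* The case $a=0$ is immediate. Otherwise put $e=a^2/A$. The first term is at most

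$$\frac{m_{11}^2\xi^2}{1-e}+\frac{m_{12}^2\zeta^2}e\le(1-e)\xi^2+A^3\zeta^2,$$

and the second is at most $e\xi^2+\zeta^2$. □

**Lemma 4.6.** *For every $0<w\le1/10$ there is a switch with $K=2+7w$ and $\Gamma,H\le w^{-C}$.*

*Proof.* We build $p$ from a distance function, and obtain $y$ as a first integral of a vector field along which $p$ increases. Write $z=(s,t)$ and $\Omega=[-1-w,1+w]^2$. Subscripts $s,t$ denote partial derivatives.

*Step 1: the distance function.* Fix a compact convex set $B_0\subset[-4,-2]\times[-2,2]$ with $C^\infty$ boundary containing $\{-2\}\times[-1,1]$. Put $B=(-1,0)+wB_0$. On $\Omega$ define

$$q(z)=\operatorname{dist}(z,B)-1-2w\quad\text{for }t\ge0,\qquad q(-z)=-q(z).$$

Both formulas give $q=s$ for $|t|\le w$, so $q$ is smooth. For $t\ge0$ the distance lies in $[w,3]$ and is convex in $t$. From this and the position of $B$ we obtain, on $\Omega$,

$$q_s^2+q_t^2=1,\quad q_s\ge w/3,\quad q_t\ge0,\quad q_t\ge1/4\ \text{ if }|t|\ge1,\quad |q-t|\le1+4w. \tag{10}$$

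The Hessian of the distance to a convex set is bounded by the reciprocal of that distance. Since $\operatorname{dist}(z,B)\ge c(w+|s+t+1|)$ on $\Omega$,

$$\|q''\|\le\frac C{w+|s+t+1|}+\frac C{w+|s+t-1|}. \tag{11}$$

By scaling, $\|q'''\|\le Cw^{-2}$.

*Step 2: the function $p$ and the vector field.* Let $\chi$ be smooth, even and nonincreasing on $[0,\infty)$, with $\chi=1$ on $[-1,1]$, $\chi=0$ outside $(-1-w,1+w)$, and $|\chi^{(k)}|\le Cw^{-k}$ for $k\le3$. Write

$$a=\chi(s),\qquad b=\chi(t),\qquad \tilde a=a(2-a),\qquad I(r)=\int_0^r(\chi-\chi^2).$$

Note that $|I|\le w/4$. Define

$$\bar p=a^2q+(1-a^2)\big(t+(1+4w)\operatorname{sgn}s\big)+I(s)\qquad(|t|\le1+w),$$

$$p=b\bar p+(1-b)\big(t+(1+5w)\operatorname{sgn}t\big)+4I(t),$$

$$V=(V_1,V_2)=\big(\tilde abq_s,\ \ 1-a^2b(1-q_t)\big).$$

A product with a vanishing cutoff is read as zero. Then $p$ and $V$ are smooth on $\mathbb R^2$, and $V=(0,1)$ outside $\Omega$.

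By (10), $|\bar p-t|\le1+5w$ and $|p-t|\le1+6w$. In particular,

$$|p|>K\ \Longrightarrow\ |t|>1+w. \tag{12}$$

When $p$ is differentiated, the terms containing $\chi'$ are nonnegative, by the bounds on $q-t$ and $\bar p-t$. Hence

$$abq_s\le p_s\le Cab/w,\qquad V_2+4b(1-b)\le p_t\le C/w. \tag{13}$$

Moreover, $p_s=bq_s$ if $|s|\le1$, and $p_t=V_2$ if $|t|\le1$.

We have $0\le V_i\le1$. Also $V_1+V_2\ge1$, because $\tilde a\ge a^2$ and $q_s+q_t\ge1$. So $D=\langle\nabla p,V\rangle$ satisfies

$$1/3\le V_1^2/2+V_2^2\le D\le C/w. \tag{14}$$

Consequently, every orbit of $V$ meets $\{p=0\}$ exactly once, and does so transversally.

*Step 3: the divergence.* We claim that along every segment of an orbit, parametrized by the time $\tau$,

$$\Big|\int\operatorname{div}V\,d\tau\Big|\le C\ln(1/w). \tag{15}$$

The divergence vanishes outside $\Omega$. Along an orbit, $s$ and $t$ are nondecreasing and $\frac d{d\tau}(s+t)\ge1$. Thus the orbit lies in $\Omega$ during a single time interval, of length at most 5. There

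$$\operatorname{div}V=\tilde a_sbq_s+\big(\tilde abq_{ss}+a^2bq_{tt}\big)-a^2\chi'(t)(1-q_t).$$

By (11), the middle term contributes at most $C\ln(1/w)$. The last term vanishes unless $|t|\ge1$, and then $dt/d\tau=V_2\ge q_t\ge1/4$. So it contributes at most $4\int|\chi'|=8$.

The vertical lines on which $\tilde a=0$ are orbits, and the first term vanishes on them. On every other orbit this term equals $\frac d{d\tau}\ln\tilde a$. Since $\tilde a\ge0$ and $|\tilde a_{ss}|\le Cw^{-2}$, Taylor's formula gives $|\tilde a_s|\le C\tilde a^{1/2}/w$. Hence $|\frac d{d\tau}\tilde a^{-1/2}|\le C/w$. As $\tilde a^{-1/2}\ge1$, the total change of $\ln\tilde a$ is at most $2\ln(1+C/w)$ in absolute value. This proves (15).

*Step 4: the function $y$.* Let $\rho(z)=\exp(-\int\operatorname{div}V\,d\tau)$, where the integral runs along the orbit from $\{p=0\}$ to $z$. Then $\rho$ is smooth and $\operatorname{div}(\rho V)=0$. By (15), $w^C\le\rho\le w^{-C}$. So there is a smooth function $y$ with

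$$y(0)=0,\qquad \nabla y=\rho\,(-V_2,V_1).$$

For $g=(p,y)$ we obtain

$$g'=\begin{pmatrix}p_s&p_t\\-\rho V_2&\rho V_1\end{pmatrix},\qquad 
(g')^{-1}=\frac1D\begin{pmatrix}V_1&-p_t/\rho\\V_2&p_s/\rho\end{pmatrix}. \tag{16}$$

Both matrices have norm at most $w^{-C}$. By Proposition 2.2, $g$ is a diffeomorphism with a $w^{-C}$-Lipschitz inverse.

On $[-1,1]\times[-w,w]$ we have $p=s$, $V=(1,0)$ and $\rho=1$, which gives (S1). For $|t|>1+w$ we have $\nabla p=V=(0,1)$, so (12) gives (S3).

For (S4), the orbits are the level curves of $y$, and so

$$\ln\rho\big(g^{-1}(p,y)\big)=-\int_0^p\frac{\operatorname{div}V}{D}\big(g^{-1}(r,y)\big)\,dr .$$

The integrand is bounded by $w^{-C}$, is $w^{-C}$-Lipschitz, and vanishes for $|r|>K$. Thus $\rho$ is $w^{-C}$-Lipschitz, and $\|g''\|\le w^{-C}$.

For $|s|>1+w$ we have $\rho=1$ and $\nabla y=(-1,0)$. It follows that $g-(t,-s)$ is bounded. Its $s$-derivative vanishes for $|s|>1+w$, and its $t$-derivative vanishes for $|t|>1+w$. Hence $g(z)-g'(z)z$ is bounded.

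*Step 5: condition (S2).* Let $A$ be a sufficiently large absolute power of $1/w$, and put $\Gamma^2=2A^3$. There are four cases.

(i) If $|s|,|t|\le1$, then $\nabla p=V=\nabla q$ is a unit vector. So $\eta_1^2+\eta_2^2/\rho^2=\|\xi\|^2$, and (S2) follows.

(ii) If $|s|,|t|>1$, then (S2) follows from the norm bounds for (16).

(iii) Let $|s|\le1<|t|$. If $b=0$, then $p_s=V_1=0$. Otherwise $V_2\ge q_t\ge1/4$ and $q_s\le31/32$, and (13) gives

$$D\ge b^2q_s^2+V_2^2+4b(1-b)V_2\ge b^2+b(1-b)=b.$$

In either case, $p_s$ and $V_1/D$ lie in $[0,31/32]$. Apply Lemma 4.5, with its parameter $a$ equal to 1, to both matrices in (16). This yields the two inequalities of (S2).

(iv) Let $|t|\le1<|s|$. If $a=0$, then $p_t=V_2=D=1$ and $p_s=V_1=0$. Otherwise $1-V_2=a^2q_s^2/(1+q_t)$ lies between $a^2w^2/18$ and $a^2q_s^2$. Therefore

$$D-V_2\ge a^2(2-a)q_s^2-V_2(1-V_2)\ge a^2q_s^2\big((1-a)+(1-V_2)\big)\ge ca^2w^4 .$$

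In either case, (14) shows that $p_t=V_2$ and $V_2/D$ lie in $[0,1-ca^2w^5]$. The entries $p_s$, $\rho V_1$, $p_s/(\rho D)$ and $V_1/D$ of (16) lie in $[0,aw^{-C}]$. Apply Lemma 4.5 to $g'$ with its columns exchanged, and to $(g')^{-1}$ with its rows exchanged. This yields (S2). □

**Theorem 4.7.** *There is an absolute constant $c>0$ such that*

$$Q(\kappa,\Lambda)\ge c\,\kappa^{-3}\Lambda^{\alpha_-(\kappa)}-1\qquad\text{for all }\kappa>1,\ \Lambda\ge1.$$

*Proof.* In Lemma 4.4, take $\varepsilon$ to be a small absolute multiple of $\min(\kappa-1,1)$. Then $\Gamma^6\le\kappa$ and $\log_2K\le C/\varepsilon$. Proposition 4.3 gives

$$Q\ge c\Lambda^{c\min(\kappa-1,1)}-1.$$

Next, let $C_0$ be the constant of Lemma 4.6, and put $w=\kappa^{-1/(6C_0)}$. If $w>1/10$, the exponent $1-10w$ is negative and there is nothing more to prove. Otherwise Lemma 4.6 gives a switch with $\Gamma^6\le\kappa$ and $\Gamma^{12}H\le\kappa^3$. Since $1/\log_2(2+7w)\ge1-10w$, Proposition 4.3 yields

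$$Q\ge\tfrac1{36}\,\kappa^{-3}\Lambda^{1-10w}-1 .$$

Taking $c$ small enough for both estimates completes the proof. □

## 5. Consequences and conclusions

Theorems 3.6 and 4.7 together prove (3).

**Corollary 5.1.** *For fixed $\kappa>1$, let $\alpha$ be any limit point of $\ln Q(\kappa,\Lambda)/\ln\Lambda$ as $\Lambda\to\infty$. Then $0<\alpha<1$. Moreover,*

$$c(\kappa-1)\le\alpha\le36(\kappa-1)\quad(1<\kappa\le2),\qquad 
\frac1{222\kappa^2}\le1-\alpha\le10\kappa^{-c}\quad(\kappa>1).$$

The constants in (3) are uniform, so $\kappa$ may also grow with $\Lambda$. As $\Lambda\to\infty$, two regimes appear.

- If $\kappa\le(\ln\Lambda)^{1/2-\theta}$ for a fixed $\theta\in(0,1/2)$, then $Q\le48\Lambda\exp(-(\ln\Lambda)^{2\theta}/222)$. This improves on the linear bound by more than any power of $\ln\Lambda$.
- If $\kappa\ge(\ln\Lambda)^{1/c}$, then (3) and the monotonicity of $Q$ in $\kappa$ give $Q\ge\Lambda/(\ln\Lambda)^{C}$. Here the damped Newton method is optimal up to logarithmic factors.

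The transition therefore takes place at condition numbers polylogarithmic in $\Lambda$.

This answers the question of Section 1. Used recursively, the midpoint rule saves a power of $\Lambda$ at every fixed condition number. No method, whether based on quadrature or not, can remove the power dependence on $\Lambda$ uniformly in the dimension. Since smooth maps are semismooth, Theorem 4.7 also shows that semismoothness and uniform bounds on the generalized Jacobians and their inverses give no dimension-free global estimate, however close $\kappa>1$ is to 1.

Three limitations remain. For large $\kappa$ the gain in Corollary 3.3 is asymptotic, and we make no claim about practical performance. We have not determined the exact power of $\kappa$ in $1-\alpha$. Finally, although the upper bounds apply to $F=\nabla f$, our hard maps are not gradients; uniformly nondegenerate gradient equations are studied in [14].

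## Bibliography

1. Allgower E.L., Georg K.: *Numerical Continuation Methods: An Introduction*. Springer, Berlin 1990.
2. Bates S., Johnson W.B., Lindenstrauss J., Preiss D., Schechtman G.: *Affine approximation of Lipschitz functions and nonlinear quotients*. Geom. Funct. Anal. **9** (1999), 1092–1127.
3. Carmon Y., Duchi J.C., Hinder O., Sidford A.: *Lower bounds for finding stationary points I*. Math. Program. **184** (2020), 71–120.
4. Cordero A., Torregrosa J.R.: *Variants of Newton's method for functions of several variables*. Appl. Math. Comput. **183** (2006), 199–208.
5. Ives D.J., Preiss D.: *Not too well differentiable Lipschitz isomorphisms*. Israel J. Math. **115** (2000), 343–353.
6. John F.: *Rotation and strain*. Comm. Pure Appl. Math. **14** (1961), 391–413.
7. Nemirovsky A.S., Yudin D.B.: *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York 1983.
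8. Nesterov Yu.: *Modified Gauss–Newton scheme with worst case guarantees for global performance*. Optim. Methods Softw. **22** (2007), 469–483.
9. Ortega J.M., Rheinboldt W.C.: *Iterative Solution of Nonlinear Equations in Several Variables*. Academic Press, New York 1970.
10. Polyak B., Tremba A.: *Solving underdetermined nonlinear equations by Newton-like method*. arXiv:1703.07810 (2017).
11. Qi L., Sun J.: *A nonsmooth version of Newton's method*. Math. Program. **58** (1993), 353–367.
12. Ralph D.: *Global convergence of damped Newton's method for nonsmooth equations via the path search*. Math. Oper. Res. **19** (1994), 352–389.
13. Robinson S.M.: *Newton's method for a class of nonsmooth functions*. Set-Valued Anal. **2** (1994), 291–305.
14. Su H., Zhang L., Zhao J.: *First-order optimization under uniform nondegeneracy: geometry, computation, and information*. arXiv:2609.06946 (2026).
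15. Śmietański M.J.: *New algorithms for solving unconstrained optimization problems based on the generalized Newton method involving simple quadrature rules*. In: Selected Problems on Experimental Mathematics. Wituła R. et al. (eds.), Wydawnictwo Politechniki Śląskiej, Gliwice 2017, 7–16.
16. Woodworth B., Srebro N.: *Tight complexity bounds for optimizing composite objectives*. Adv. Neural Inf. Process. Syst. **29** (2016).
17. Yudin N., Gasnikov A.: *Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems*. arXiv:2612.00355 (2026).
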